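# Constrained Thompson Sampling in Block-Fading Channels: Exact Regret, Optimality and When Not to Forget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study link rate selection in a block-fading channel whose success probabilities are monotone both in the rate and in the channel quality. Constrained Thompson Sampling with change detection (CD-CoTS) uses the first order and erases its data at every alarm. We ask what each of the two orders is worth. We give a variant that keeps its data as a constraint when the channel deteriorates, and we determine its logarithmic regret constant exactly. In every block, its exploration solves the lower-bound linear program given the inherited data. In particular, CoTS itself is asymptotically optimal on a time-invariant channel. With throughput gaps bounded below, the exploration cost of a fade is bounded independently of its number of steps, whereas the reverse path costs every uniformly good policy an amount linear in that number. Finally, we show that no policy is optimal on all block-fading channels at once.

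## I. Introduction

A transmitter that observes only ACK/NACKs must find its best rate by trial, and must find it again when the channel changes. Tang, Hou, Wang and Song [1] proposed CD-CoTS for this task. It redraws Beta samples until they decrease in the rate, detects changes by comparing two windows, and erases its data after each alarm. They bound the regret of the unconstrained version by a power of the horizon $T$ and leave the analysis of CD-CoTS open. Their table of success probabilities has a second order that the algorithm does not use: a worse state is worse at every rate. The detector even computes the direction of a change before taking an absolute value. How much regret does each order save, and should the data be erased at all?

For time-invariant channels, Gupta *et al.* analyzed Thompson Sampling (TS) in [2] and introduced CoTS in [3], with a logarithmic upper bound and a linear-programming lower bound. To our knowledge, CoTS has not been shown to attain that lower bound. Optimal rate sampling is known when the throughput is also unimodal [4]. The general lower bound of Graves and Lai [5] can be approached by algorithms that solve its program online [6], [7], but TS can miss it by an arbitrary factor [8]. Recent work on TS with monotone demand curves obtains the logarithmic order [9].

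For changing environments, the two-window detector appears in [10]. When every arm changes at once, forced exploration can be dropped [11], [12], but these algorithms restart after each alarm. When rewards can only decrease, Seznec *et al.* [13] use old samples as optimistic estimates, and we borrow this idea. Their gap-dependent bound still has one logarithmic term per stationary piece, and it covers neither improving channels nor the order between rates.

In this work, we condition the posterior on both orders and compute the resulting regret exactly. Posterior sampling tries a rate until the evidence against it reaches $\log T$, a mechanism already studied in [15]. It therefore fills the constraints of the lower-bound program by forward substitution, without regard to cost. Our main observation is that, because throughput is rate times success probability, forward substitution is optimal along every chain of the order and for every right-hand side.

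Section II gives the model. Section III presents the algorithm and its regret, and Section IV gives the lower bounds. Section V evaluates examples and Section VI concludes. The proofs are in the appendices.

## II. Problem Formulation

The rates are $0<r_1<\dots<r_R$. The slots $1,\dots,T$ are divided into blocks $m=0,\dots,M$. Block $m$ starts at a deterministic slot $\nu_m$ and has length $T_m$. If rate $i(t)=i$ is used in a slot $t$ of block $m$, the outcome $X(t)$ is Bernoulli with mean $\theta_{m,i}$, independently of the past, where
$$1>\theta_{m,1}>\dots>\theta_{m,R}>0.$$

Let $\mu_m=\max_i r_i\theta_{m,i}$ and $\Delta_{m,i}=\mu_m-r_i\theta_{m,i}$. We exclude ties: the best rate $i_m^*$ is unique, and $\mu_m$ is not one of the $r_i$. The regret is
$$\mathcal R_T=\sum_{m=0}^M\mathcal R_{T,m},\qquad \mathcal R_{T,m}=\mathbb E\sum_{t\text{ in block }m}\Delta_{m,i(t)}.$$

We assume that every change is either *downward*, with $\theta_{m,i}<\theta_{m-1,i}$ for all $i$, or *upward*, with $\theta_{m,i}>\theta_{m-1,i}$ for all $i$. The analysis in [1] already requires every rate to change. The common direction is our addition, and it holds for any two states of [1, Table I].

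The table $\theta$ is fixed while $T\to\infty$, and $\log T_m/\log T\to a_m\in(0,1]$. A *channel* is a table together with such a sequence of block lengths. The transmitter knows only $T$ and the rates.

A *descent* is a maximal run of blocks joined by downward changes, possibly a single block. A *cell* is a pair $u=(k,j)$, and we write $\theta_u,\Delta_u,\mu_u,r_u$ for its parameters. It is *suboptimal* if $\Delta_u>0$. We write $(k,j)\preceq(m,i)$ if the two blocks lie in the same descent, $k\le m$ and $j\le i$. Put
$$x_u=\mu_u/r_u,\qquad \mathcal V=\{v:\Delta_v>0,\ x_v<1\}.$$
Thus $x_v$ is the success probability that $v$ would need in order to be best. Both $\theta$ and $x$ decrease strictly along $\prec$.

Let $\mathrm{KL}$ be the Bernoulli divergence. For $v\in\mathcal V$ define
$$K_{vu}=\begin{cases}\mathrm{KL}(\theta_u,x_v)&\text{if }u\preceq v\text{ and }\theta_u<x_v,\\0&\text{otherwise.}\end{cases}$$
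Then $K_{vv}>0$. An optimal cell $u\prec v$ has $\theta_u=x_u>x_v$, so $K_{vu}=0$.

Set $c_u=0$ for $u\notin\mathcal V$. For $v=(m,i)\in\mathcal V$ define recursively
$$c_v=\frac1{K_{vv}}\Big(a_m-\sum_{u\prec v}K_{vu}c_u\Big)^+,\qquad C_m=\sum_i\Delta_{m,i}c_{m,i}.\tag{1}$$
Let $C_m^\circ$ be the value obtained when every block is treated as its own descent.

## III. Signed Change Detection aided Constrained Thompson Sampling (SCD-CoTS)

### A. Constrained Thompson Sampling on a table

The transmitter stores success and failure counts $s_u,f_u$ in a table with $R$ columns. The last row is the *current* row. Let $\Theta$ be the set of arrays of this shape with entries in $(0,1)$ that decrease strictly along each row and down each column. A *draw* is a sample
$$\hat\lambda\sim\prod_u\mathrm{Beta}(s_u+1,f_u+1)\quad\text{conditioned on }\hat\lambda\in\Theta,$$
obtained for example by rejection. It selects the rate maximizing $r_u\hat\lambda_u$ in the current row, and the outcome is recorded there. With one row, this is CoTS as implemented in [1, Section IV].

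### B. Change-Point Detection

An *epoch* consists of the slots between consecutive alarms. After each slot, consider the rate just used and every $w$ for which it has at least $2w$ outcomes in the epoch. Let $\mathbb M_1$ be the mean of its latest $w$ outcomes and $\mathbb M_2$ the mean of the preceding $w$. An alarm is raised if, for some $w$,
$$|\mathbb M_1-\mathbb M_2|>b_w:=\sqrt{3\log T/w}.$$
Its direction is the sign of $\mathbb M_1-\mathbb M_2$ for the smallest such $w$.

### C. Algorithm Design

Let $D=\lceil\log^2T\rceil$. Step 2 below replaces the periodic probing of [1].

> **Algorithm 1 (SCD-CoTS).** Start with one empty row.
>
> 1. In the odd slots of an epoch, make a draw, transmit, and record the outcome.
> 2. In the even slots, use the rate selected most often by the draws of this epoch. Only the detector sees this outcome.
> 3. After every slot, run the detector.
> 4. On an upward alarm, replace the table by one empty row.
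> 5. On a downward alarm, delete the outcomes of the last $D$ slots from the current row and append an empty row.

We also consider an *informed* version. It is told at the start of each block that a change has occurred, and in which direction. It erases the table or appends a row accordingly, and makes a draw in every slot.

### D. Regret Analysis

We first treat one block $m$ with inherited data. Let $\mathcal P$ consist of the cells of block $m$ and of the earlier blocks of its descent. Give each $u\in\mathcal P$ an independent sequence of i.i.d. Bernoulli$(\theta_u)$ outcomes, of which the first $n_u^0$ are initially stored. The counts $n^0$ may depend on $T$ and on these sequences. Then make draws indefinitely, with fresh randomness and with row $m$ current. Let $N_i(n)$ count the selections of rate $i$ in the first $n$ draws. The following lemma is proved in Appendix A.

**Lemma 1.** *(a) There are constants $A,A'$, independent of $n^0$ and $T$, and a random variable $U\ge0$ with $\mathbb EU\le A'$, such that*
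$$\sum_{i\ne i_m^*}N_i(n)\le A\log n+U\quad\text{for all }n\ge1.$$
*Each draw needs at most $A'$ rejection-sampling proposals in expectation.*

*(b) Suppose that $n_u^0/\log T\to c_u^0$ in probability for every suboptimal $u\in\mathcal P$. For $v=(m,i)\in\mathcal V$, define recursively*
$$g_i(s)=\frac{\rho_i(s)^+}{K_{vv}},\qquad \rho_i(s)=s-\sum_{u\text{ suboptimal}}K_{vu}c_u^0-\sum_{j<i}K_{v,(m,j)}\,g_j(s),$$
*and let $g_i=0$ for the other rates. Then, for $i\neq i_m^*$,*
$$\max_{1\le n\le T}\left|\frac{N_i(n)}{\log T}-g_i\Big(\frac{\log n}{\log T}\Big)\right|\to0\quad\text{in probability.}$$

Combining Lemma 1 with the detector gives the exact regret, proved in Appendix B.

**Theorem 1.** *Let $\delta_m=|\theta_{m,i^*_{m-1}}-\theta_{m-1,i^*_{m-1}}|$. On every channel, SCD-CoTS satisfies*
$$\lim_{T\to\infty}\frac{\mathcal R_T}{\log T}=\sum_{m=0}^MC_m+\sum_{m=1}^M\frac{3\,\Delta_{m,i^*_{m-1}}}{\delta_m^2}.\tag{2}$$
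*The informed version satisfies $\mathcal R_{T,m}/\log T\to C_m$ for each $m$.*

*If the table is erased at every alarm, as in CD-CoTS, then (2) holds with $C_m^\circ$ in place of $C_m$. For this variant it suffices that $\theta_{m,i}\ne\theta_{m-1,i}$ for all $m$ and $i$.*

The second sum in (2) is the cost of detection delay. Its $m$-th term vanishes when the best rate does not change. We do not claim that this sum is optimal.

## IV. Optimality of Constrained Thompson Sampling

A sample at a cell gives evidence against every later cell in the order. It might therefore pay to sample an early cell more than its own constraint requires. The next lemma, proved in Appendix C, shows that this never pays along a chain.

**Lemma 2.** *Let $\mathcal S$ be a set of suboptimal cells covered by $q$ chains of $\preceq$, and let $\beta_v$ be real numbers. Call $z\in[0,\infty)^{\mathcal S}$ feasible if*
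$$\sum_{u\in\mathcal S}K_{vu}z_u\ge\beta_v\quad\text{for all }v\in\mathcal S\cap\mathcal V.$$
*Suppose that $c$ is feasible, vanishes outside $\mathcal V$, and meets constraint $v$ with equality whenever $c_v>0$. Then every feasible $z$ satisfies*
$$\sum_{u\in\mathcal S}\Delta_uc_u\le q\sum_{u\in\mathcal S}\Delta_uz_u.$$
*If $q=1$, equality holds only for $z=c$.*

Our lower bounds allow a policy to be informed of each change and its direction when it occurs, though not in advance. A policy is *uniformly good* if $\mathcal R_T=o(T^\alpha)$ for every $\alpha>0$ on every channel. The next theorem is proved in Appendix D.

**Theorem 2.** *The following hold for uniformly good informed policies.*

*(i) If $\limsup\mathcal R_{T,k}/\log T\le C_k$ for all blocks $k<m$ in the descent of block $m$, then*
$$\liminf\mathcal R_{T,m}/\log T\ge C_m.$$
*In particular, this bound is unconditional for the first block of a descent.*

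*(ii) For every descent $\mathcal D$,*
$$\liminf\frac{\sum_{m\in\mathcal D}\mathcal R_{T,m}}{\log T}\ge\frac{\sum_{m\in\mathcal D}C_m}{\min(|\mathcal D|,R)}.$$

*(iii) For the rates $(2,3,4)$, no policy minimizes $\limsup\mathcal R_T/\log T$ on all channels simultaneously.*

By (i), a policy can beat informed CoTS in some block only by doing worse in an earlier one. Such a bet on a future fade can pay, which is the reason for (iii). By (ii), it gains at most a factor $R$, however many changes occur.

For $M=0$, the positive parts in (1) can be dropped (Appendix A, Step 5), and the proof of (i) uses only time-invariant channels. This gives the following.

**Corollary 1.** *On a time-invariant channel, CoTS satisfies*
$$\lim\mathcal R_T/\log T=\Delta^{\mathsf T}K^{-1}\mathbf 1,$$
*where $\Delta$ and the triangular matrix $K$ are restricted to $\mathcal V$. No policy that is uniformly good on time-invariant channels has a smaller lower limit.*

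The constant for unconstrained TS in [2] is the same expression with the off-diagonal entries of $K$ deleted. The next corollary, proved in Appendix E, measures the value of the second order.

**Corollary 2.** *Suppose that all $M$ changes are downward, all $a_m=1$, all nonzero gaps are at least $\underline\Delta$, and rate $R$ is never best. Then*
$$\sum_mC_m\le\Big(1+\frac{2(\mu_0-\mu_M)}{\underline\Delta}\Big)\sum_i\frac{2r_i^2}{\underline\Delta},\qquad \sum_mC_m^\circ\ge(M+1)(r_R-\mu_0).$$
*If the same states are visited in reverse order, every uniformly good policy has $\liminf\mathcal R_T/\log T\ge\sum_mC_m^\circ$.*

If these states share a best rate, the delay terms vanish. The whole regret constant of SCD-CoTS is then bounded independently of $M$ on the way down, and is exactly optimal on the way up. Erasing the data on the way down loses a factor of order at least $M$, even with known change points.

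## V. Numerical Examples

The numbers below are evaluations of (1) for time-invariant channels, not simulations. The rates are $6,9,12,18,24,36,48,54$ Mbps.

For the three states of [1, Table I], the matrices $K$ on $\mathcal V$ have only one nonzero off-diagonal entry in total. In state 1, where $\mu=4.08$, the success probability $0.03$ at 48 Mbps lies below $4.08/54$. This lowers the number of trials at 54 Mbps from about $21.0\log T$ to about $5.3\log T$. In states 2 and 3, any advantage of CoTS over TS is $o(\log T)$.

The gain is larger for steep channels. Let the success probabilities of all rates but the first tend to zero, and put $k_i=-\log(1-\mu/r_i)$. The constraints become $\sum_{j=2}^ic_j=1/k_i$. The CoTS constant therefore tends to $\mu/k_R$, compared with $\mu\sum_{i\ge2}1/k_i$ for TS. For $\mu=3$, these are about $52.5$ and $190.2$.

## VI. Conclusions

Conditioning the Beta posteriors on the order of the rates is enough to attain the Graves–Lai bound for link rate selection. In a block-fading channel, the same conditioning carries evidence across downward changes, and remains optimal in each block given that evidence. After an upward change, the full cost of exploration must be paid again.

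Our results are asymptotic, with the table and the number of changes fixed. Future work includes finite-time bounds and deciding whether the factor in Theorem 2(ii) can be replaced by an absolute constant.

## Appendix A: Proof of Lemma 1

Throughout, "w.h.p." means with probability tending to one as $T\to\infty$. We first record two properties of Beta posteriors. Controlling inverse posterior probabilities, as in (i), is an idea of Agrawal and Goyal [14].

**Lemma 3.** *Let $B_n$ be the posterior, under the uniform prior, after $n$ terms of an i.i.d. Bernoulli$(\theta)$ sequence with $0<\theta<1$.*

*(i) For $I=(\theta-\epsilon,\theta+\epsilon)$, there are $p>1$, $\gamma>0$ and a function $G\ge1$ of the sequence, with $G\in L^p$, such that $B_n(I)\ge1/G$ and $B_n(I^c)\le Ge^{-\gamma n}$ for all $n\ge0$.*

*(ii) For an interval $J\subset(0,1)$ of positive length, $-n^{-1}\log B_n(J)\to\inf_{\lambda\in J}\mathrm{KL}(\theta,\lambda)$ almost surely. The same limit holds along any data sets whose sizes tend to infinity and whose means tend to $\theta$.*

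*Proof.* (i) We may assume $\bar I\subset(0,1)$. Let $L_n$ be the likelihood and $J=[\theta-\epsilon/2,\theta-\epsilon/4]$. For $\lambda\in[0,\theta-\epsilon]$ and $\lambda'\in J$,
$$\mathbb E\frac{L_1(\lambda)}{L_1(\lambda')}=1-\frac{(\lambda'-\lambda)(\theta-\lambda')}{\lambda'(1-\lambda')}\le1-\frac{\epsilon^2}2.$$
By compactness and independence, there are $p>1$ and $\xi<1$ with $\|L_n(\lambda)/L_n(\lambda')\|_p\le\xi^n$ for all such pairs. Jensen's inequality gives
$$\frac{B_n([0,\theta-\epsilon])}{B_n(I)}\le\frac1{|J|^2}\int_0^{\theta-\epsilon}\!\!\int_J\frac{L_n(\lambda)}{L_n(\lambda')}\,d\lambda'\,d\lambda.$$
By Minkowski's inequality, the $L^p$ norm of this ratio is at most $4\xi^n/\epsilon$. The upper tail is symmetric. Choose common $p$ and $\xi$, take $\gamma$ with $e^\gamma\xi<1$, and set
$$G=1+\sum_{n\ge0}e^{\gamma n}B_n(I^c)/B_n(I).$$

(ii) The density is proportional to $e^{-n\mathrm{KL}(\hat\theta,\lambda)}$, where $\hat\theta$ is the empirical mean. Bound its integral over $J$ from above by its supremum on $J$, and from below by integrating over a short interval next to the minimizer of $\mathrm{KL}(\theta,\cdot)$. Do the same for the normalizing integral. ∎

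**Alternative tables.** For $v=(m,i)\in\mathcal V$, define
$$\lambda_u=\begin{cases}\max(\theta_u,\ x_v+\zeta\theta_u)&u\preceq v,\\ \theta_u&\text{otherwise.}\end{cases}\tag{3}$$
For small $\zeta>0$, this table has the following properties.

- Its entries lie in $(0,1)$ and decrease strictly along $\prec$. Both arguments of the maximum decrease strictly, and entries are raised only on a set closed under predecessors.
- Optimal cells are unchanged, because those preceding $v$ have $\theta_u>x_v$.
- Rate $i$ is uniquely best in row $m$, and the other rows keep their best rates. Indeed, $r_i\lambda_v>\mu_m$, while $r_ux_v<\mu_u$ for $u\prec v$.
- $\mathrm{KL}(\theta_u,\lambda_u)\to K_{vu}$ as $\zeta\to0$.

**Step 1: the cost of conditioning.** Write $*$ for the cell $(m,i^*)$, where $i^*=i_m^*$. Let $\mathcal F_n$ be generated by all outcome sequences, $n^0$ and the first $n$ draws. Let $n_u(n)$ be the stored counts after $n$ draws, and let $B^{(n)}$ be the unconditioned product posterior.

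Choose $\epsilon_0$ so that the box $\prod_u I_u$, with $I_u=(\theta_u-\epsilon_0,\theta_u+\epsilon_0)$, lies in $\Theta$, and so that $r_i(\theta_{m,i}+\epsilon_0)<r_*(\theta_*-\epsilon_0)$ for $i\ne i^*$. Let $W=\prod_uG_u$, with $G_u$ from Lemma 3(i) and a common $\gamma$. By independence, $W\in L^p$ for some $p>1$. The box has $B^{(n)}$-measure at least $1/W$, so draw $n+1$ satisfies
$$B^{(n)}(E\cap\Theta)\le\Pr(\hat\lambda\in E\mid\mathcal F_n)\le W\,B^{(n)}(E).\tag{4}$$
It selects $i^*$ with conditional probability at least $1/W$, and needs at most $W$ proposals in conditional expectation.

**Step 2: part (a).** Call a draw *$\epsilon$-low* if $\hat\lambda_*\le\theta_*-\epsilon$, and let $U_\epsilon$ count all such draws. Given $\mathcal F_0$, the expected number of draws made while $N_{i^*}=k$ is at most $W$. With $G_\epsilon,\gamma_\epsilon$ from Lemma 3(i) for the cell $*$, inequality (4) gives
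$$\mathbb E[U_\epsilon\mid\mathcal F_0]\le W\sum_{k\ge0}\min(1,WG_\epsilon e^{-\gamma_\epsilon k})=O\big(W(1+\log(WG_\epsilon))\big).$$
By Hölder's inequality, $\mathbb EU_\epsilon$ is bounded independently of $n^0$.

A draw that selects $i\ne i^*$ and is not $\epsilon_0$-low has $\hat\lambda_{m,i}\notin I_{m,i}$. If $N_i(n-1)\ge(2/\gamma)\log(Wn)$, draw $n$ does this with conditional probability at most $W^2e^{-\gamma N_i(n-1)}\le n^{-2}$. The number $U'$ of such draws, over all $n$ and $i$, has mean at most $2R$. Part (a) follows from
$$\sum_{i\ne i^*}N_i(n)\le R\Big(1+\frac2\gamma\log(Wn)\Big)+U_{\epsilon_0}+U'.$$

**Step 3: selection probabilities.** If $x_{m,i}>1$, then for small $\epsilon$ only $\epsilon$-low draws select $i$. This proves (b) for such rates. Now fix $v=(m,i)\in\mathcal V$ and put
$$S_v(n)=\sum_uK_{vu}n_u(n).$$
By (a) and the hypothesis on $n^0$, there is a constant $A_1$ such that w.h.p. the total count $\bar n$ of suboptimal cells stays below $A_1\log T$ during the first $T$ draws.

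We claim that for each $\eta>0$ and all sufficiently small $\epsilon$, w.h.p. the following hold for all $n\le T$:
$$\Pr(\text{draw }n+1\text{ selects }i\text{ and is not }\epsilon\text{-low}\mid\mathcal F_n)\le T^{\eta}e^{-S_v(n)},\tag{5}$$
$$\Pr(\text{draw }n+1\text{ selects }i\mid\mathcal F_n)\ge T^{-\eta}e^{-S_v(n)}.\tag{6}$$

The event in (5) implies $\hat\lambda_u>x_v-\epsilon r_*/r_i$ for every $u\preceq v$. Apply (4), and then Lemma 3(ii) to the suboptimal cells among these. For small $\epsilon$, the resulting bound is
$$H\exp\big(-S_v(n)+\eta\bar n/(2A_1)\big),$$
where $H$ is finite and depends only on the outcome sequences. Since $H\le T^{\eta/2}$ w.h.p., (5) follows.

For (6), take $\zeta$ small and a box around the table (3) that lies in $\Theta$ and on which $i$ is selected. Bound the factors of optimal cells from below by Lemma 3(i), and the others by Lemma 3(ii). The box has measure at least $H'^{-1}\exp(-S_v(n)-\eta\bar n/(2A_1))$, with $H'$ of the same kind. Now use (4).

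**Step 4: the evidence follows $\log n$.** Fix $s\in(0,1]$ and $n=\lceil T^s\rceil$. If (6) holds and $S_v(n)<(s-2\eta)\log T$, the conditional probabilities of selecting $i$ in the first $n$ draws sum to at least $T^\eta$. This sum has mean $\mathbb EN_i(n)=O(\log T)$, so by Markov's inequality the event has vanishing probability. Since $S_v$ is nonnegative and nondecreasing, a finite grid of values of $s$ gives
$$S_v(n)\ge\log n-o_P(\log T)\quad\text{uniformly in }1\le n\le T.\tag{7}$$

In the other direction, w.h.p. every draw $n+1$ with $1\le n<T$ that selects $i$ and is not $\epsilon$-low satisfies
$$S_v(n)<\log n+2\eta\log T.\tag{8}$$
Indeed, the probability of a violation at some time when (5) holds is at most $T^{-\eta}\sum_{n<T}1/n$, which tends to zero.

**Step 5: $\rho_i$ and $g_i$ are nondecreasing.** Let $s<s'$ and $d_j=g_j(s')-g_j(s)$. We show by induction along the cells $v=(m,i)\in\mathcal V$ that
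$$d_i\ge0,\qquad\sum_{j\le i}K_{v,(m,j)}d_j\le s'-s.$$
Put $e=\sum_{j<i}K_{v,(m,j)}d_j$. For the first such cell, $e=0$. Otherwise let $v'$ be the preceding one. Since $x_v<x_{v'}$, we have $K_{vu}\le K_{v'u}$ for $u\preceq v'$, and hence $e\le s'-s$. Thus $\rho_i$ increases by $s'-s-e\ge0$, and $0\le K_{vv}d_i\le s'-s-e$. This completes the induction.

If $c^0=0$, then $\rho_i(0)=0$, so $\rho_i(s)\ge0$ for $s\ge0$ and the positive parts can be dropped.

**Step 6: part (b).** Use induction on $i$, and write $s_n=\log n/\log T$. The claim for the lower rates gives, uniformly in $n\le T$,
$$S_v(n)-\log n=K_{vv}N_i(n)-\rho_i(s_n)\log T+o_P(\log T).$$
By (7), $N_i(n)\ge(g_i(s_n)-o_P(1))\log T$.

For the upper bound, let $n'+1\le n$ be the last draw that selects $i$ and is not $\epsilon$-low. If there is none, or if $n'=0$, then $N_i(n)\le1+U_\epsilon$. Otherwise (8) gives
$$N_i(n)\le N_i(n')+1+U_\epsilon\le\big(g_i(s_{n'})+2\eta/K_{vv}+o_P(1)\big)\log T.$$
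By Step 5, $g_i(s_{n'})\le g_i(s_n)$. Since $\eta$ is arbitrary, (b) follows. ∎

## Appendix B: Proof of Theorem 1

Write $\mathbb M_1-\mathbb M_2$ as *signal* plus *noise*, where the signal is obtained by replacing each outcome by its success probability. The centered outcomes at successive uses of one rate, padded with zeros, are martingale differences with conditional range at most one. By the Azuma–Hoeffding inequality, for a given rate, endpoint and $w$, the noise exceeds $\sqrt{\kappa\log T/w}$ in absolute value with probability at most $2T^{-\kappa}$. Let $\mathcal G_\kappa$ be the event that this never happens. Then
$$\Pr(\mathcal G_\kappa^c)\le2RT^{2-\kappa}.$$
In particular, $\mathcal G_3^c$ contributes $O(1)$ to the regret.

**Lemma 4.** *There is a constant $A_2$ such that, for large $T$ and on $\mathcal G_3$, there are exactly $M$ alarms. The $m$-th has the correct direction and follows a slot $\hat\tau_m\in[\nu_m,\nu_m+A_2\log T]$.*

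*Proof.* Suppose inductively that the current epoch began within the first $D$ slots of block $m-1$. Inside that block the signal is zero, so there is no alarm. In block $m$ the signal is zero or has the sign of the change, so an alarm has the correct direction.

Let $\delta=\min_{k,i}|\theta_{k,i}-\theta_{k-1,i}|$ and $w=\lceil13\log T/\delta^2\rceil$, so that $2b_w<\delta$. Suppose there is no alarm in the first $2Rw$ slots of block $m$. Then some rate is used in $w$ of the even slots among them. Being a most selected rate, it has at least
$$\frac{T_{m-1}-D}{2R}-2Rw\ge w$$
outcomes in the epoch before $\nu_m$. At its $w$-th use in block $m$, the signal has absolute value at least $\delta$. This forces an alarm, a contradiction. After the $M$-th alarm the signal is always zero. ∎

**Coupling with Lemma 1.** Number the epochs from zero, and give each its own randomness for draws. Let an odd slot of epoch $m$ that lies in block $m$ read the next term of its cell's outcome sequence. Generate all other outcomes separately.

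Let $\mathcal E_m$ be the event that the first $m$ alarms are as in Lemma 4. It does not depend on the draws of epoch $m$. For large $T$ we have $A_2\log T<D$, so on $\mathcal E_m$ Step 5 of the algorithm has deleted every outcome recorded in the wrong row. Epoch $m$ then starts with initial segments of the sequences of the earlier blocks of its descent.

Let $n^0$ be the lengths of these segments on $\mathcal E_m$, and zero elsewhere. On $\mathcal E_m$, the draws of epoch $m$ within block $m$ follow the process of Lemma 1. Each inherited row $k$ retains between $T_k/3$ and $T_k$ draws. By Lemma 1(b), continuity of $g_i$ and induction on $m$, the hypothesis of that lemma holds with $c^0=c$ on the earlier rows and $c^0=0$ on row $m$. Hence $g_i(a_m)=c_{m,i}$.

On $\mathcal G_3$, the slots are of three kinds.

**Odd slots of epoch $m$ in block $m$.** There are between $T_m/3$ and $T_m$ of them. Their regret divided by $\log T$ tends to $C_m$ in probability. It is at most $r_R(A+U/\log T)$ with $\mathbb EU\le A'$, so it also converges in mean.

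**Even slots of epoch $m$ in block $m$.** The slot after draw $n$ uses a suboptimal rate only if $n/2\le A\log n+U$. There are at most $4U+O(1)$ such $n$, so these slots contribute $O(1)$.

**Slots from $\nu_m$ to $\hat\tau_m$.** We first show that w.h.p. only $i^*=i^*_{m-1}$ is used from slot $\nu_m-D$ until the alarm. At slot $\nu_m-D$, the epoch has made $n\ge T_{m-1}/3$ draws. By Lemma 1(a) and (7), w.h.p. all but $O(\log T)$ of them selected $i^*$, and $S_v(n)\ge(a_{m-1}-\eta)\log T$ for every $v\in\mathcal V$ in row $m-1$.

As long as only $i^*$ is used during the next $2D$ slots, the table changes only by at most $2D$ outcomes in its cell. Whatever these outcomes are, the mean of that cell is $\theta_{m-1,i^*}+o_P(1)$. By Lemma 3(ii), its Beta factor has mass $e^{-\Omega(n)}$ outside any fixed neighborhood of $\theta_{m-1,i^*}$.

Therefore (4) holds with $2W$ in place of $W$. Inequality (5) holds with an extra factor 2, since its proof uses only (4) and the suboptimal cells. Each draw thus selects another rate with probability $O(T^{2\eta-a_{m-1}})+2We^{-\Omega(n)}$, and the even slots use $i^*$. Taking $\eta<a_{m-1}/2$ and a union bound proves the claim.

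Now consider the $k$-th slot of block $m$, with $k=O(\log T)$. The signal has absolute value at most
$$\delta_m\min(1,k/w)\le\delta_m\sqrt{k/w},$$
with equality throughout at $w=k$. There are two ranges of $w$.

- For $w>D/2$, the signal is $o(b_w)$. These windows raise no alarm on $\mathcal G_{5/2}$.
- For $w\le D/2$, the windows consist of consecutive, deterministic slots. There are only polylogarithmically many pairs $(k,w)$. By Azuma–Hoeffding, for each $\eta>0$, w.h.p. all their noises are at most $\eta\sqrt{\log T/w}$ in absolute value.

It follows that $(\hat\tau_m-\nu_m)/\log T\to3/\delta_m^2$ in probability. W.h.p. each of these slots costs $\Delta_{m,i^*_{m-1}}$. Their total cost is $O(\log T)$ on $\mathcal G_3$, so the normalized cost converges in mean. This proves (2).

For the informed version, only the first kind of slot occurs, with $T_m$ draws in block $m$. For the erasing variant, apply the same argument with $\mathcal P$ equal to a single row. The directions are then never used. ∎

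## Appendix C: Proof of Lemma 2

We first show that, for suboptimal cells $u\prec u'\preceq v$ with $v\in\mathcal V$,
$$\frac{K_{vu}}{\Delta_u}\le\frac{K_{vu'}}{\Delta_{u'}},\quad\text{strictly if }K_{vu'}>0.\tag{9}$$
This is clear if $K_{vu}=0$. Otherwise $\theta_{u'}<\theta_u<x_v\le x_{u'}$, and
$$\frac{K_{vu}}{K_{vu'}}<\frac{x_v-\theta_u}{x_v-\theta_{u'}}\le\frac{x_{u'}-\theta_u}{x_{u'}-\theta_{u'}}=\frac{\mu_{u'}-r_{u'}\theta_u}{\Delta_{u'}}\le\frac{\Delta_u}{\Delta_{u'}}.$$
The first inequality holds because $\mathrm{KL}(\cdot,x_v)$ is strictly convex and vanishes at $x_v$. The second holds because $(x-\theta_u)/(x-\theta_{u'})$ increases in $x$. The last uses $\mu_{u'}\le\mu_u$ and $r_{u'}\ge r_u$.

We now construct a dual vector on $\mathcal S$, working backward through the order. Put $y_v=0$ if $c_v=0$, and otherwise
$$y_v=\frac1{K_{vv}}\Big(\Delta_v-\sum_{v'\succ v}y_{v'}K_{v'v}\Big)^+.$$
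Let $\Lambda_u=\sum_vy_vK_{vu}$. Then $\Lambda_u\ge\Delta_u$ when $c_u>0$, and $\Lambda_u=\Delta_u$ when $y_u>0$.

Fix $u\in\mathcal S$ and one of the chains. If the chain contains cells $v\succeq u$ with $y_v>0$, let $u'$ be the least of them. By (9), the chain contributes at most $(\Delta_u/\Delta_{u'})\Lambda_{u'}=\Delta_u$ to $\Lambda_u$, and strictly less if $u'\ne u$. If it contains no such cell, it contributes zero. Hence $\Lambda_u\le q\Delta_u$, and
$$\sum_u\Delta_uc_u\le\sum_u\Lambda_uc_u=\sum_vy_v\beta_v\le\sum_u\Lambda_uz_u\le q\sum_u\Delta_uz_u.$$

If $q=1$, the argument also gives $\Lambda_u<\Delta_u$ whenever $y_u=0$. Equality then forces $z$ to vanish outside the support of $y$, and to meet every constraint on that support with equality. This triangular system has a unique solution. Since $c$ itself attains equality, that solution is $c$. ∎

## Appendix D: Proof of Theorem 2

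We use the standard change of measure [5]. Fix $v=(m,i)\in\mathcal V$. Consider the alternative channel with table (3), the same change points up to $\nu_m$, and no later change. For small $\zeta$ it is a valid channel, and its changes have the original directions. In particular, raising entries preserves an upward change into the descent.

Let $E$ be the event that rate $i$ is used in at most half of the original block $m$. Uniform goodness and Markov's inequality give $\Pr(E)\to1$ on the original channel and $\Pr'(E)\le T^{-a_m+o(1)}$ on the alternative. Let $n_u$ count the transmissions in cell $u$. The chain rule and data processing, applied to the history up to the end of block $m$, give
$$\sum_{u\preceq v}\mathbb E[n_u]\,\mathrm{KL}(\theta_u,\lambda_u)\ge\Pr(E)\log\frac1{\Pr'(E)}-\log2\ge(a_m-o(1))\log T.$$
Optimal cells contribute nothing to this sum.

In (i) and (ii), we may assume that the lower limit is finite. Take a subsequence attaining it along which $\mathbb E[n_u]/\log T\to z_u<\infty$ for all suboptimal cells of the blocks concerned. Letting $\zeta\to0$ gives
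$$\sum_uK_{vu}z_u\ge a_m\quad\text{for every }v=(m,i)\in\mathcal V\text{ in these blocks.}\tag{10}$$

*(i)* Suppose that $z=c$ on the rows of the descent before row $k$. The suboptimal cells of row $k$ form a chain. Apply Lemma 2 to them, with $\beta_v$ equal to $a_k$ minus the contribution of the earlier rows to (10). This gives $\sum_{j\ne i_k^*}\Delta_{k,j}z_{k,j}\ge C_k$, with equality only if $z=c$ on row $k$. For $k<m$ the hypothesis forces equality, so the induction reaches $k=m$.

*(ii)* The suboptimal cells of $\mathcal D$ are covered by its $|\mathcal D|$ rows, and also by its $R$ columns. Apply Lemma 2 to (10).

*(iii)* Take two blocks, each of length $T/2+O(1)$, with
$$\theta_0=(0.8,\ 0.1+\epsilon,\ 0.1),\qquad\theta_1=(0.6,\ 0.1,\ \epsilon).$$
By Theorem 1, a policy that is optimal on the time-invariant channel $\theta_0$ has regret at most $(C_0+o(1))\log T$ there. It behaves identically in block 0 of the two-block channel. By (i), its constant on that channel is at least $C_0+C_1$.

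We exhibit a policy with a smaller constant. All constants below are continuous in $\epsilon$, so it suffices to compare their limits as $\epsilon\to0$. The cells $(0,2),(0,3),(1,2),(1,3)$ then have gaps $1.3,\,1.2,\,0.9,\,1.2$ and thresholds $x=8/15,\,0.4,\,0.4,\,0.3$. Put $h=1/\mathrm{KL}(0.1,0.4)$. By (1),
$$c_{0,2}=1/\mathrm{KL}(0.1,8/15),\qquad c_{0,3}=c_{1,2}=d:=h-c_{0,2}>0.$$

Let the new policy record $\lceil h\log T\rceil$ transmissions at the second rate, and then run informed CoTS. It is uniformly good by Lemma 1(a). By Lemma 1, its coefficients at the first three cells are $c_{0,2}+d$, $0$ and $0$. Its coefficient at $(1,3)$ exceeds $c_{1,3}$ by at most
$$d\,\frac{\mathrm{KL}(0.1,0.3)}{\mathrm{KL}(0,0.3)}=d\,\frac{0.1163\ldots}{0.3566\ldots}<\frac d3.$$
Its constant is therefore at most
$$C_0+C_1+d\,(1.3-1.2-0.9+0.4)=C_0+C_1-0.4d.\qquad∎$$

## Appendix E: Proof of Corollary 2

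Divide $[\mu_M,\mu_0]$ into at most $1+2(\mu_0-\mu_M)/\underline\Delta$ intervals of length at most $\underline\Delta/2$. Fix an interval and a rate $i$. Consider the cells $u=(k,i)$ with $c_u>0$ and $\mu_k$ in that interval, and let $v$ be the last of them. For each such $u$,
$$r_i(x_v-\theta_u)=\Delta_u-(\mu_u-\mu_v)\ge\Delta_u/2.$$
Pinsker's inequality gives $K_{vu}\ge\Delta_u\underline\Delta/(2r_i^2)$. Since $c_v>0$, constraint $v$ holds with equality, so these cells contribute at most $2r_i^2/\underline\Delta$ to $\sum_mC_m$. Summing over intervals and rates proves the first bound.

For the second, treat block $m$ as its own descent and take $v=(m,R)$, which lies in $\mathcal V$. By (9),
$$1\le\sum_uK_{vu}c_u\le\frac{K_{vv}}{\Delta_v}\,C_m^\circ.$$
The inequality $\mathrm{KL}(p,x)\le(x-p)^2/(x(1-x))$ now gives
$$C_m^\circ\ge\frac{r_R\,x_v(1-x_v)}{x_v-\theta_v}\ge r_R-\mu_m\ge r_R-\mu_0.$$
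In the reverse order every block starts a descent, so Theorem 2(i) gives the last claim. ∎
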